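# Sharp Stepsizes for the Graph Allen-Cahn Scheme with the Symmetric Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph Allen-Cahn scheme is a widely used partitioning method, often run with the symmetric normalized Laplacian. For this Laplacian, the convergence theorem of Luo and Bertozzi assumes that the ratio $\rho$ of the largest to the smallest degree is at most 2. We remove this assumption and find the exact stepsize restriction that replaces it. For every interface parameter $\epsilon$, every fidelity strength and every large $\rho$, the scheme converges on all graphs of degree ratio at most $\rho$ if and only if $dt\le dt_\rho$, where $dt_\rho\sim\frac23(\epsilon\rho)^{-1/3}$ is explicit. For small $\epsilon$ we also find the threshold of each individual graph, as an eigenvalue. Both results include the endpoint. Finally, for bounded positive semi-definite matrices of size $N$, we improve the known restriction $dt=O(N^{-1})$ to the optimal $dt=O(N^{-1/3})$.

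**Key words.** Allen-Cahn equation, normalized graph Laplacian, convergence, stepsize threshold

**AMS subject classifications.** 65M12, 65K10, 05C50, 68T10

## 1. Introduction.

Diffuse interface methods replace a graph cut by a smooth energy. Since the work of Bertozzi and Flenner [3] they have become a common tool in classification and image segmentation. We first recall the model and its discretization.

Let $G$ be a connected graph on $N\ge2$ vertices, with weights $w_{ij}=w_{ji}\ge0$ and degrees $d_i=\sum_jw_{ij}$. Its symmetric Laplacian and degree ratio are

$$L=I-S,\qquad S_{ij}=\frac{w_{ij}}{\sqrt{d_id_j}},\qquad \rho(G)=\frac{\max_id_i}{\min_id_i}.$$

The matrix $S$ has nonnegative entries and $\|S\|_2\le1$. The vector $s_i=(d_i/\min_jd_j)^{1/2}$ satisfies $Ls=0$ and $1\le s_i\le\sqrt{\rho(G)}$. Products and inequalities of vectors are taken componentwise, and a vector added to a matrix stands for a diagonal matrix.

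Let $\Lambda$ be the diagonal indicator matrix of a possibly empty fidelity set. Let $\phi_i^0\in\{1,-1\}$ be labels, and let $\epsilon>0$, $\eta\ge0$. With $W(t)=\frac14(t^2-1)^2$, the Ginzburg-Landau energy is

$$GL(u)=\frac\epsilon2\langle u,Lu\rangle+\frac1\epsilon\sum_iW(u_i)+\frac\eta2\|\Lambda(u-\phi^0)\|_2^2,$$

and the graph Allen-Cahn scheme is

$$u^{k+1}=u^k-dt\Big(\epsilon Lu^{k+1}+\frac1\epsilon W'(u^k)+\eta\Lambda(u^k-\phi^0)\Big).\tag{1.1}$$

Its fixed points are the stationary points of $GL$. Put

$$\tau=dt/\epsilon,\quad a=\epsilon^2,\quad b_*=\epsilon\eta,\quad b_i=b_*\Lambda_{ii},\quad\beta_i=1+\tau-\tau b_i.$$

Then (1.1) reads

$$(I+\tau aL)u^{k+1}=F(u^k),\qquad F_i(t)=\beta_it-\tau t^3+\tau b_i\phi_i^0.\tag{1.2}$$

The main theorem of Luo and Bertozzi [10, Theorem 3.4] gives convergence from $\|u^0\|_\infty\le1$, with a graph-independent stepsize, for the unnormalized and random walk Laplacians. For the symmetric Laplacian it needs the uniformity condition $\rho(G)\le2$ of [10, Proposition 2.7]. Other graphs are covered only by the restriction $dt=O(N^{-1})$ for general semi-definite matrices [10, Theorem 3.5]. The journal version is [11].

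For standard discretizations of the PDE, maximum principles for the same time stepping were proved by Tang and Yang [13] and by D. Li [8]. Pointwise monotonicity of related schemes is studied in [9]. In those settings the diffusion preserves constants, which $L$ does not. Budd, van Gennip and Latz [4] analyze a different graph scheme with an obstacle potential, and use the symmetric Laplacian in experiments. The general theory of forward-backward splitting [2] assumes bounded iterates and a stepsize tied to a Lipschitz constant. We know of no earlier result that determines how the admissible stepsize depends on $\rho$.

Our first theorem determines it exactly. For large $\rho$, let $M$ be the unique real root of

$$M^3+(\epsilon^2-1)M=\epsilon^2\sqrt\rho,\qquad\text{and put}\qquad\lambda_\rho=3M^2-1-\epsilon^2.\tag{1.3}$$

**THEOREM 1.1 (Main Convergence Result).** *For every $\epsilon>0$ and $\eta\ge0$ there is $\rho_0$ such that the following are equivalent for $\rho\ge\rho_0$ and $dt>0$.*

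1. *The scheme (1.1) converges to a stationary point for every graph with $\rho(G)\le\rho$, every fidelity set and labeling, and every $\|u^0\|_\infty\le1$.*
2. *$dt\le dt_\rho:=2\epsilon/\lambda_\rho$.*

Thus $dt_\rho=\frac23(\epsilon\rho)^{-1/3}+O(\rho^{-2/3})$, and $dt_\rho$ does not depend on $\eta$. For $\epsilon=1$ it equals $2/(3\rho^{1/3}-2)$.

The second theorem concerns one graph at a time. For a vector $v$ define

$$\mathcal N(v)=aLv+v^3-v+b(v-1),\qquad\lambda(v)=\lambda_{\max}(3v^2-1+b-aL).$$

If $a\le\frac12$, the equation $\mathcal N(\bar u)=0$ has exactly one positive solution, and $\bar u\ge1/\sqrt2$ (Lemma 2.4). This is the positive stationary point of $GL$ when all labels are $+1$.

**THEOREM 1.2 (Threshold of a Given Graph).** *There is an absolute constant $\kappa>0$ with the following property. Suppose $\epsilon\eta\le\frac12$ and $\epsilon^2\le\min\{\frac12,\kappa\|\bar u\|_\infty\}$, and put $dt_G=2\epsilon/\lambda(\bar u)$.*

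1. *If $dt\le dt_G$, then (1.1) converges to a stationary point for every labeling and every $u^0$ in the box $|u^0|\le\sqrt2\,\bar u$. This box contains the cube $\|u^0\|_\infty\le1$.*
2. *If all labels are $+1$, or there is no fidelity, then the box contains an orbit of period two for every $dt$ in some open interval with left endpoint $dt_G$.*

Since $\|\bar u\|_\infty\ge1$, the hypotheses hold on all graphs simultaneously once $\epsilon$ is small.

The third theorem needs no smallness or largeness assumption. Let $\Delta$ be the largest number of nonzero weights at a vertex.

**THEOREM 1.3 (Explicit Stepsizes).** *Let $\epsilon>0$, $\eta\ge0$ and $\|u^0\|_\infty\le1$. Then $GL(u^k)$ is nonincreasing and $u^k$ converges to a stationary point in each of the following cases.*

1. *$L$ is the symmetric Laplacian of any graph, and*
$$dt\le\frac{\epsilon}{3+\epsilon\eta+3\min\{(\epsilon^4\rho(G))^{1/3},\ \epsilon^2\sqrt\Delta\}}.$$
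2. *$L$ is any symmetric positive semi-definite matrix with $\|L\|_2\le K$, and $dt\le c_0N^{-1/3}$, where $c_0=c_0(\epsilon,\eta,K)>0$.*

*The exponent in part 2 is optimal, even among symmetric Laplacians.*

In particular, a bound on the number of neighbors gives a graph-independent stepsize, whatever the weights are.

## 2. Maximum Principle: $L^\infty$ Estimates.

Call a positive vector $v$ a *barrier* if $\mathcal N(v)\ge0$. Barriers are supersolutions, and they take over the role that the constant 1 plays in [10, 13]. For arbitrary $a$, let $\bar u$ denote the least barrier with $\bar u\ge1/\sqrt2$. Lemma 2.4 shows that it exists and agrees with the earlier definition when $a\le\frac12$. This section proves the following.

**PROPOSITION 2.1 (A Priori Bounds).**

1. *If $a+b_*\le1$, $\tau\lambda(\bar u)\le2$ and $|u^0|\le\sqrt2\,\bar u$, then $|u^k|\le\sqrt2\,\bar u$ for all $k$.*
2. *Let $\rho$ be large in terms of $\epsilon$ and $\eta$, and let $\rho(G)\le\rho$. Then $\lambda(\bar u)\le\lambda_\rho$. If also $\tau\lambda_\rho\le2$ and $\|u^0\|_\infty\le1$, then $|u^k|\le\sqrt2\,\bar u$ for all $k$.*

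### 2.1. Comparison with Barriers.

We begin with two standard facts.

**LEMMA 2.2 (Comparison).**

1. *Suppose $X>0$ and $\max_{|t|\le X_i}|F_i(t)|\le X_i+\tau a(LX)_i$ for all $i$. Then the box $|u|\le X$ is invariant under (1.2).*
2. *Let $A$ be symmetric with nonpositive off-diagonal entries. If $A\psi\ge0$ for some $\psi>0$, then $A$ is positive semi-definite.*

*Proof.* The Neumann series in $S$ shows that $(I+\tau aL)^{-1}$ has nonnegative entries. This gives part 1. Part 2 follows from the identity

$$\langle\psi z,A(\psi z)\rangle=\sum_i\psi_i(A\psi)_iz_i^2-\tfrac12\sum_{i\ne j}A_{ij}\psi_i\psi_j(z_i-z_j)^2.\qquad\square$$

Write $\pi_i(t)=(t-1)(t^2+t+b_i)$, so that $\mathcal N_i(v)=a(Lv)_i+\pi_i(v_i)$. The second part of the next lemma enlarges the interval beyond the range where the cubic is monotone, an idea used in [8] and [10, Proposition 2.5].

**LEMMA 2.3 (Forward Step).** *Let $v>0$ be a number.*

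1. *If $3\tau v^2\le\beta_i$, then $|F_i(t)|\le v-\tau\pi_i(v)$ for $|t|\le v$.*
2. *If $3\tau v^2\le2\beta_i$, then $|F_i(t)|\le\sqrt2\,(v-\tau\pi_i(v))$ for $|t|\le\sqrt2\,v$.*

*Proof.* We have $|F_i(t)|\le|\beta_it-\tau t^3|+\tau b_i$ and $v-\tau\pi_i(v)=\beta_iv-\tau v^3+\tau b_i$. In part 1 the odd cubic is increasing on $[-v,v]$. In part 2, put $t=vz$ and write

$$\beta_iz-\tau v^2z^3=(\beta_i-\tfrac32\tau v^2)z+\tfrac12\tau v^2(3z-2z^3).$$

Both coefficients are nonnegative, and $|3z-2z^3|\le\sqrt2$ for $|z|\le\sqrt2$. □

**LEMMA 2.4 (Least Barrier).** *For $0<\ell\le1$ there is a least barrier $v\ge\ell$. It satisfies $v\le s$, and $\mathcal N_i(v)=0$ wherever $v_i>\ell$. Moreover,*

$$\|v\|_\infty^2\le1+\min\{(a^2\rho(G))^{1/3},\ a\sqrt\Delta\}.\tag{2.1}$$

*If $a\le\frac12$ and $\ell=1/\sqrt2$, then $v$ is the only positive zero of $\mathcal N$, and $\|v\|_\infty\ge1$.*

*Proof.* The vector $s$ is a barrier. Let $v$ be the componentwise infimum of all barriers $\tilde v\ge\ell$. Each of them satisfies $a\tilde v_i+\pi_i(\tilde v_i)\ge a(Sv)_i$. Letting $\tilde v_i\to v_i$ shows that $v$ is a barrier. If $v_i>\ell$ and $\mathcal N_i(v)>0$, then lowering $v_i$ slightly would give a smaller barrier. Hence $\mathcal N_i(v)=0$ there. In particular,

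$$v_i^3+(a-1)v_i\le a(Sv)_i\le as_i\qquad\text{if }v_i>1.\tag{2.2}$$

This gives $(v_i^2-1)^{3/2}\le a\sqrt{\rho(G)}$. The rows of $S$ have Euclidean norm at most 1, so also $(Sv)_i\le\sqrt\Delta\|v\|_\infty$. Using this in (2.2) at a maximum of $v$ completes (2.1).

Now let $a\le\frac12$ and $\ell=1/\sqrt2$. Where $v_i=\ell$ we have $\mathcal N_i(v)\le\ell(a+\ell^2-1)\le0$. Thus $\mathcal N(v)=0$. Pairing with $s$ gives $\sum_is_i\pi_i(v_i)=0$, so $\|v\|_\infty\ge1$.

Finally, let $v,\tilde v$ be any two positive zeros. If $t=\max_j\tilde v_j/v_j>1$ is attained at $i$, then

$$0=\mathcal N_i(\tilde v)\ge\mathcal N_i(tv)=(t^3-t)v_i^3+b_i(t-1)>0.$$

Hence $\tilde v\le v$, and equality follows by symmetry. □

### 2.2. Proof of Proposition 2.1.

Write $v=\bar u$.

*Part 1.* Every diagonal entry of $3v^2-1+b-aL$ is at most $2/\tau$, and $L_{ii}\le1$. Therefore $3\tau v_i^2\le\beta_i+1+\tau a\le2\beta_i$. Since $-\pi_i(v_i)\le a(Lv)_i$, Lemmas 2.3(2) and 2.2(1) apply with $X=\sqrt2\,v$.

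*Part 2, the eigenvalue bound.* Put $r=\sqrt\rho$. As $\rho\to\infty$ we have $M\to\infty$ and $r\sim M^3/a$. By (2.2), $v\le M$.

Let $\psi=s-v\ge0$. Wherever $v_i>1/\sqrt2$,

$$a(S\psi)_i=a\psi_i-\pi_i(v_i).\tag{2.3}$$

Here $-\pi_i(v_i)\le(2+b_*)(1-v_i)_+\le(2+b_*)\psi_i$. At the remaining vertices, $(S\psi)_i\le s_i\le4\psi_i$. Thus

$$aS\psi\le(4a+b_*+2)\psi.\tag{2.4}$$

By connectedness, either $\psi\equiv0$ or $\psi>0$. In the first case (2.3) gives $v\equiv1$, and $\lambda(v)\le2+b_*\le\lambda_\rho$.

Suppose $\psi>0$. We have

$$\lambda_\rho I-(3v^2-1+b-aL)=P-aS,\qquad P_i=3(M^2-v_i^2)-b_i.$$

By Lemma 2.2(2), it suffices to show $a(S\psi)_i\le P_i\psi_i$ for each $i$. If $v_i\le0.9M$, this follows from (2.4) for large $\rho$. If $v_i>0.9M$, then $\pi_i(v_i)>0$ and $\psi_i\le r-v_i$. By (2.3) and (1.3),

$$0\le\frac{a(S\psi)_i}{\psi_i}\le a-\frac{\pi_i(v_i)}{r-v_i}=\frac{(M-v_i)(M^2+Mv_i+v_i^2+a-1)-b_i(v_i-1)}{r-v_i}.$$

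For large $\rho$ the last fraction is at most $M-v_i$, and the nonnegativity of its numerator gives $b_i\le4M(M-v_i)$. Consequently $P_i\ge(5.7M-4M)(M-v_i)\ge M-v_i$, as required.

*Part 2, the bound on the iterates.* Let $X=\min\{s,\sqrt2\,v\}\ge1$. We verify the hypothesis of Lemma 2.2(1) in three cases. Note that $\tau\le2/\lambda_\rho\to0$. All $o(1)$ terms below are uniform in the graph and in $\tau$.

- Suppose $X_i=s_i$. Then $s_i\le\sqrt2\,v_i$, and (2.2) gives $v_i^2\le1+\sqrt2\,a$. So $s_i$ is bounded independently of $\rho$, and Lemma 2.3(1) gives $|F_i|\le s_i$ on $[-s_i,s_i]$. Also $(LX)_i\ge(Ls)_i=0$.
- Suppose $X_i=\sqrt2\,v_i$ and $3\tau v_i^2\le2\beta_i$. Then Lemma 2.3(2) applies, and $a(LX)_i\ge\sqrt2\,a(Lv)_i\ge-\sqrt2\,\pi_i(v_i)$.
- Suppose $X_i=\sqrt2\,v_i$ and $3\tau v_i^2>2\beta_i$. Since $\tau v_i^2\le\tau M^2\le\frac23+o(1)$, we get $\tau v_i^2=\frac23+o(1)$ and $v_i=(1+o(1))M$. Hence $|F_i|\le(\frac{\sqrt2}3+o(1))v_i$ on $[-X_i,X_i]$. On the other side,
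$$X_i+\tau a(LX)_i\ge\sqrt2\,v_i-\tau ar=(\sqrt2-\tfrac23+o(1))v_i.$$
This is larger, because $\sqrt2-\frac23>\frac{\sqrt2}3$. □

## 3. Energy Method: $L^2$ and $L^4$ Estimates.

We now pass from boundedness to convergence. Vanishing increments do not make a general sequence converge, but they suffice for this scheme.

**LEMMA 3.1 (Finitely Many Stationary Points).** *Let $L$ be any symmetric positive semi-definite matrix. A bounded orbit of (1.2) with $u^{k+1}-u^k\to0$ converges to a stationary point.*

*Proof.* The stationary equations express each $u_i^3$ as an affine function of $u$. On their solution set, every polynomial therefore agrees with one of degree at most 2 in each variable. Polynomials interpolate arbitrary values on finite sets, so there are at most $3^N$ solutions. The limit set of the orbit is nonempty, connected and made of fixed points. It is thus a single point. □

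### 3.1. Explicit Stepsizes and General Semi-Definite $L$.

Let $E=\epsilon\,GL$. Suppose $\|u^k\|_\infty,\|u^{k+1}\|_\infty\le V$ and $\tau(3V^2+b_*)\le1$. Convexity of $\langle u,Lu\rangle$ and Taylor's formula for the other terms give the usual descent estimate [10, Proposition 3.2]:

$$E(u^k)-E(u^{k+1})\ge\frac1{2\tau}\|u^{k+1}-u^k\|_2^2.\tag{3.1}$$

*Proof of Theorem 1.3, parts 1 and 2.* For part 1, let $v$ be the least barrier with $v\ge1$, and let $V^2$ be the right side of (2.1). The assumption on $dt$ says that $\tau(3V^2+b_*)\le1$. Lemmas 2.3(1) and 2.2(1) give $|u^k|\le v$. Since $E\ge0$, estimate (3.1) and Lemma 3.1 finish the proof.

For part 2, we have $E(u^0)\le C_0N$ with $C_0=aK/2+\frac14+2b_*$. By Cauchy-Schwarz, $E(u)\le C_0N$ implies $\|u\|_2^2\le(1+2\sqrt{C_0})N$. Put

$$C_1=(2+2\sqrt{C_0})^{1/2},\qquad V^2=1+(aKC_1\sqrt N)^{2/3},$$

and assume $\tau(3V^2+b_*)\le1$. This holds when $dt\le c_0N^{-1/3}$ for a suitable $c_0$.

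Suppose inductively that $\|u^k\|_\infty\le V$ and $E(u^k)\le C_0N$. Lemma 2.3(1) gives $|F_i(t)|\le\max\{|t|,1\}$ for $|t|\le V$. Thus $\|u^{k+1}\|_2\le\|F(u^k)\|_2\le C_1\sqrt N$. Returning to (1.2),

$$|u_i^{k+1}|\le|F_i(u_i^k)|+\tau a\|Lu^{k+1}\|_2\le V-\tau V(V^2-1)+\tau aKC_1\sqrt N\le V.$$

Now (3.1) closes the induction, and Lemma 3.1 gives convergence. □

### 3.2. Convergence up to the Stability Limit.

The descent estimate cannot reach the sharp stepsizes. At those stepsizes the linearization at $\bar u$ may have the eigenvalue $-1$, and the iterates may overshoot $\bar u$ into a region where the energy increases. We instead sum over time and extract a dissipation of fourth order.

**PROPOSITION 3.2 (Quartic Dissipation).** *There is an absolute constant $\kappa_0>0$ with the following property. Let $v\ge1/\sqrt2$ be a barrier, and assume*

$$\tau\lambda(v)\le2,\qquad\tau a^2\le\kappa_0,\qquad\beta_i\ge\tfrac9{10}(1+\tau a)\ \text{ for all }i.$$

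*If $|u^k|\le\sqrt2\,v$ for all $k$, then $\sum_k\|u^{k+1}-u^k\|_4^4<\infty$.*

*Proof.* **(Step 1) Normalization.** Put $\alpha=(\tau/(1+\tau a))^{1/2}$, $x^k=\alpha u^k$ and $\bar x=\alpha v$. The scheme becomes

$$Bx^{k+1}=cx^k-(x^k)^3+\gamma,\tag{3.2}$$

where

$$B=I-J,\quad J=\delta S,\quad\delta=\frac{\tau a}{1+\tau a},\quad c=\frac\beta{1+\tau a},\quad\gamma=\frac{\alpha\tau b\phi^0}{1+\tau a}.$$

Define

$$q=\bar x^2,\qquad g=(1-c+q)\bar x,\qquad\theta=1+c-3q,\qquad H=\theta-J.$$

The barrier inequality becomes $g\ge J\bar x+|\gamma|$. Also

$$(1+\tau a)H=2I-\tau(3v^2-1+b-aL),$$

so $H$ is positive semi-definite and $\theta\ge0$. Thus $c-1\le q\le(1+c)/3$, which yields

$$\tfrac9{10}\le c\le2,\qquad J\bar x\le g\le\bar x\le1.$$

The small parameter is $\sigma=\delta/\min_i\bar x_i$. It satisfies $\delta^2\le\sigma^2\le2\tau a^2\le2\kappa_0$, so we may assume $\sigma\le10^{-6}$.

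We drop the time index and use a prime for the next time step. At each vertex and time, set

$$p=x'-x,\quad e=p+p',\quad m=\tfrac12(x+x'),\quad\mu=(|m|-\bar x)_+,\quad\nu=(x^2+x'^2-2q)_+,$$

$$\xi=Jp,\qquad\Gamma=J\mu,\qquad\zeta=Hp=\theta p-\xi.$$

Then $|p|\le3\bar x$, $0\le\Gamma\le1$ and $|Jm+\gamma|\le g+\Gamma$. By (3.2),

$$|x'-cx+x^3-\xi/2|\le g+\Gamma.\tag{3.3}$$

The quantities

$$Y=|p|+\nu^{1/2},\qquad R=|\xi|+\Gamma^{1/2}$$

measure the motion at a vertex and the influence of its neighbors, respectively.

Below, $\Sigma$ sums over all vertices and over $0\le k<n$. The letter $C$ denotes absolute constants. Terms $O(1)$ may depend on the graph but are bounded in $n$. Since the orbit is bounded, telescoping sums and shifts of the time index contribute $O(1)$.

**(Step 2) Two-step differences.** Let $\mathcal E(x)=\frac12\langle x,(B-c)x\rangle+\frac14\sum_ix_i^4-\langle\gamma,x\rangle$. Equation (3.2) says that $(B-c)m-\gamma=-\frac12(B+c)p-x^3$. Pairing with $p$ gives

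$$4\big(\mathcal E(x)-\mathcal E(x')\big)=2\langle p,(B+c)p\rangle-\sum_ip^2(3x^2+2xx'+x'^2).\tag{3.4}$$

As in the theory of symmetric iterated networks [12], we examine $e=x''-x$, which vanishes on orbits of period two. Subtracting consecutive equations gives $Bp'=(c-x^2-xx'-x'^2)p$. With (3.4), this yields

$$\langle p,Be\rangle=2\big(\mathcal E(x)-\mathcal E(x')\big)-\sum_ip^3m.$$

Moreover $2\langle p,Be\rangle=\langle e,Be\rangle+\langle p,Bp\rangle-\langle p',Bp'\rangle$. Therefore

$$(1-\delta)\Sigma e^2\le-\Sigma(p^3m+p'^3m')+O(1).$$

Since $m'-m=e/2$, we have

$$|p^3m+p'^3m'|=|e|\,\big|m(p^2-pp'+p'^2)+\tfrac12p'^3\big|\le C|e|(p^2+p'^2).$$

Young's inequality gives

$$\Sigma e^2\le C\Sigma p^4+O(1).\tag{3.5}$$

**(Step 3) A maximum principle for the averages.** Averaging two consecutive equations (3.2) gives

$$c(m'-m)+(1-c)m'+m'^3-Jm'-\gamma=m'^3-m^3-\tfrac34mp^2.$$

The right side is at most $C\bar x(|e|+p^2)$ in absolute value. Multiply by $\mu'\operatorname{sgn}m'$, which is the derivative at $m'$ of the convex function $\frac12(|t|-\bar x)_+^2$. Where $\mu'>0$,

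$$(1-c)|m'|+|m'|^3\ge g+(1-c+3q)\mu',\qquad|Jm'+\gamma|\le g+J\mu'.$$

With $A=B-c+q$, we obtain

$$\tfrac12\sum_ic(\mu'^2-\mu^2)+\langle\mu',A\mu'\rangle+2\sum_iq\mu'^2\le C\sum_i\bar x\mu'(|e|+p^2).$$

Since $A\bar x=g-J\bar x\ge0$, Lemma 2.2(2) shows that $A$ is positive semi-definite. Summing in time and using Young's inequality and (3.5) gives

$$\Sigma q\mu^2\le C\Sigma p^4+O(1).\tag{3.6}$$

From $x^2+x'^2=2m^2+p^2/2$ we get $\nu\le5\bar x\mu+p^2$. From $\|J\|_2\le\delta$ we get $\Sigma\Gamma^2\le\sigma^2\Sigma q\mu^2$. By Cauchy-Schwarz,

$$\xi^2\le(J\bar x)\,J(p^2/\bar x)\le J(p^2/\bar x),$$

so $\Sigma\xi^4\le\sigma^2\Sigma p^4$. Combining these bounds with (3.6),

$$\Sigma Y^4\le C\Sigma p^4+O(1),\qquad\Sigma R^4\le C\sigma^2\Sigma p^4+O(1).\tag{3.7}$$

**(Step 4) Conclusion.** Put $z=x/\bar x$ and $y=z^2-1$. The right side of (3.4) equals

$$2\langle p,Hp\rangle+\sum_iq^2(z'-z)^2(6-3z^2-2zz'-z'^2).$$

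The matrix $(\theta+\delta)^{-1/2}H(\theta+\delta)^{-1/2}$ has spectrum in $[0,1]$, so it dominates its own square. Hence $\langle p,Hp\rangle\ge\sum_i\zeta^2/(\theta+\delta)$.

Apply Lemma 6.1 of the Appendix and sum in time. The terms $2q^2y_+^3$ telescope, leaving

$$\Sigma\Big(\frac{2\zeta^2}{\theta+\delta}+\frac14p^4-\mathcal L\Big)\le O(1),\qquad\mathcal L:=3q^2y'_+(y'^2-y^2)_+.$$

Lemma 6.2 of the Appendix deduces from (3.3) the pointwise bound

$$\mathcal L\le\frac{2\zeta^2}{\theta+\delta}+\frac18p^4+C(RY^3+R^4).\tag{3.8}$$

Since $RY^3\le\sigma^{1/2}Y^4+\sigma^{-3/2}R^4$, estimate (3.7) now gives

$$\tfrac18\Sigma p^4\le C\sigma^{1/2}\Sigma p^4+O(1).$$

Choose $\kappa_0$ so that $C\sigma^{1/2}\le\frac1{16}$. Then $\Sigma p^4$ is bounded as $n\to\infty$. □

### 3.3. Convergence of the Scheme.

*Proof of Theorem 1.1, $2\Rightarrow1$.* By Proposition 2.1(2), $\tau\lambda(\bar u)\le2$ and $|u^k|\le\sqrt2\,\bar u$. Since $\tau\le2/\lambda_\rho\to0$, the other hypotheses of Proposition 3.2 hold for large $\rho$. Lemma 3.1 gives convergence. □

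*Proof of Theorem 1.2, part 1.* Here $a+b_*\le1$, so $\beta_i\ge1+\tau a$ and Proposition 2.1(1) applies. Comparison with diagonal entries gives

$$\lambda(\bar u)\ge3\|\bar u\|_\infty^2-\tfrac32\ge\tfrac32\|\bar u\|_\infty^2.$$

Thus $\tau a^2\le\frac43\kappa^2$. Take $\kappa^2=\frac34\kappa_0$, and apply Proposition 3.2 and Lemma 3.1. □

## 4. Optimality of the Stepsize Restrictions.

### 4.1. A Worst Case Graph.

The next proposition completes Theorems 1.1 and 1.3.

**PROPOSITION 4.1 (Nonconvergence).** *Fix $\epsilon>0$ and take the fidelity set to be empty. In each case below there are a graph and an initial state $\|u^0\|_\infty\le1$ for which (1.1) does not converge.*

1. *$\rho$ is large, $dt>dt_\rho$, and the graph has degree ratio $\rho$.*
2. *$N$ is large, $dt>C(\epsilon)N^{-1/3}$, and the graph has $N$ vertices.*

**Construction of the graph.** Let $n\ge2$ and $0<t<1$, with $nt\ge1$.

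1. *Nodes.* There is one hub and there are $n$ outer vertices.
2. *Edge weights.* Each outer vertex is joined to the hub with weight $t$, and to every other outer vertex with weight $(1-t)/(n-1)$.
3. *Degrees.* The outer vertices have degree 1. The hub has degree $\rho=nt$, and we put $r=\sqrt\rho$.

The states with value $x$ at the hub and a common value $y$ elsewhere form an invariant plane. The fixed points in this plane solve

$$x^3+(a-1)x=ary,\qquad y^3+(at-1)y=atx/r.\tag{4.1}$$

**LEMMA 4.2 (Instability Test).** *Suppose no solution of (4.1) satisfies both*

$$\tau(3x^2-1-a)\le2\qquad\text{and}\qquad3y^2\ge1-at.\tag{4.2}$$

*Then almost every orbit in the plane fails to converge.*

*Proof.* At a fixed point, the derivative $(I+\tau aL)^{-1}F'$ of the planar map is self-adjoint for the inner product defined by $I+\tau aL$. If its spectral radius is at most 1, then

$$|\langle\psi,F'\psi\rangle|\le\langle\psi,(I+\tau aL)\psi\rangle$$

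for all $\psi$ in the plane. Taking the indicators of the hub and of the outer vertices gives (4.2). Hence each of the finitely many fixed points has an eigenvalue of modulus greater than 1.

The rest is the standard argument that unstable points are avoided; see [1, 5, 7]. Split the plane into the expanding eigenspace and its orthogonal complement. Consider two distinct orbits that stay in a small ball around the fixed point. If the expanding component of their difference were at least as large as the other component, it would remain so and grow geometrically, which is impossible. The points whose orbits stay in the ball therefore lie on a Lipschitz graph over a proper subspace, a null set.

The map is polynomial and its Jacobian determinant is not identically zero, so preimages of null sets are null. Every convergent orbit eventually enters one of the null sets above. □

*Proof of Proposition 4.1.* For part 1, fix $\rho$ and $\tau>2/\lambda_\rho$, and let $t=\rho/n$ with $n\to\infty$. Multiplying the equations (4.1) by $x$ and $y$ and adding shows that their solutions stay bounded. Suppose that (4.1) and (4.2) have a common solution for infinitely many $n$. A limit point satisfies $y^3=y$ and $3y^2\ge1$. Then $y=\pm1$ and $x=\pm M$, so $\tau\lambda_\rho\le2$, a contradiction. Lemma 4.2 thus applies for large $n$.

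For part 2, take $n=N-1$ and $t=\min\{\frac12,\frac1{4a}\}$. A common solution of (4.1) and (4.2) has $|y|\ge\frac12$, so $|x^3+(a-1)x|\ge ar/2$. For large $N$ this forces $3x^2-1-a\ge(ar)^{2/3}$. Hence Lemma 4.2 applies whenever $\tau>2(a^2t(N-1))^{-1/3}$. □

### 4.2. Orbits of Period Two on a Given Graph.

*Proof of Theorem 1.2, part 2.* We use bifurcation from a simple eigenvalue, in the manner of [6]. For $t\ne0$, the states $m\pm t\psi$ are exchanged by (1.2), with $\tau=2/\lambda$, exactly when

$$\mathcal N(m)+3t^2m\psi^2=0,\qquad(3m^2+t^2\psi^2-1+b-aL)\psi=\lambda\psi.$$

Add the normalization $\|\psi\|_2^2=1$. At $t=0$ this system has the solution $m=\bar u$, $\lambda=\lambda(\bar u)$, with $\psi$ a top eigenvector.

At this solution the Jacobian in $(m,\psi,\lambda)$ is block triangular. Its first block $\mathcal N'(\bar u)$ is positive definite by Lemma 2.2(2), because $(\mathcal N'(\bar u)-2\bar u^2)\bar u=b\ge0$. Its second block is invertible because the top eigenvalue is simple, by the Perron-Frobenius theorem.

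The implicit function theorem gives a continuous branch of solutions for small $t$. For $t\ne0$ it consists of orbits of period two in the box $|u|\le\sqrt2\,\bar u$. By part 1, their stepsizes $2\epsilon/\lambda$ exceed $dt_G$. These stepsizes tend to $dt_G$ as $t\to0$, so they cover an open interval with left endpoint $dt_G$. □

## 5. Discussion.

With the symmetric Laplacian, a vertex of high degree can carry a value of order $\rho^{1/6}$. The explicit cubic term is stiff there, and this produces the restriction of order $\rho^{-1/3}$. Theorems 1.1 and 1.2 show that, in their ranges, the scheme keeps converging until a stationary state loses linear stability.

Several questions remain. We have not computed the constants $\rho_0$ and $\kappa$, and the values implicit in the proof are far from practical. Outside the ranges they define, Theorem 1.3 gives sufficient conditions only. The sharpness in Theorem 1.2 refers to the box $|u^0|\le\sqrt2\,\bar u$ and to equal labels, so a given graph might tolerate larger steps for mixed labels or for data in the unit cube. Spectral truncation and multiclass potentials are not treated here.

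## 6. Appendix.

**LEMMA 6.1 (A Polynomial Inequality).** *Let $|z|,|z'|\le\sqrt2$. Put $h=z'-z$, $y=z^2-1$ and $y'=z'^2-1$. Then*

$$h^2(6-3z^2-2zz'-z'^2)+2y_+^3-2(y'_+)^3\ge\tfrac14h^4-3y'_+(y'^2-y^2)_+.$$

*Proof.* Let $t=1-\frac14(z+z')^2$. We have

$$6-3z^2-2zz'-z'^2=h^2-(4y+2y'),\qquad h^2=th^2+\tfrac14(y'-y)^2.$$

So the left side equals $h^4-th^2(4y+2y')+\frac12\Pi$, where

$$\Pi=4y_+^3-4(y'_+)^3-(y'-y)^2(2y+y').$$

Next, $4y+2y'=Q-6t$ with $Q=\frac12(z-z')(5z-z')$, and $Q^2\le18h^2$. Hence

$$t(4y+2y')\le Q^2/24\le\tfrac34h^2.$$

Finally, expanding shows that

$$\Pi=\begin{cases}(|y|+y')^2(2|y|-y'),&y'\le0,\\(|y|-y')(2y^2+5|y|y'+5y'^2),&y'\ge0.\end{cases}$$

Thus $\Pi\ge0$ unless $y'>|y|$. In that case $2y^2+5|y|y'+5y'^2\le6y'(y'+|y|)$, so $\Pi\ge-6y'(y'^2-y^2)$. □

**LEMMA 6.2 (Cost of an Overshoot).** *In the notation of Section 3.2, with $\delta\le10^{-6}$, inequality (3.8) holds at every vertex and time.*

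*Proof.* We may assume $y'>|y|$, since otherwise $\mathcal L=0$. Reversing the signs of $x,x',\xi,\zeta$ if necessary, we may also assume $z'>\max\{1,|z|\}$. Then

$$p>0,\qquad\nu=q(y+y')\le2q,\qquad0<y'-y\le3p/\bar x.$$

Writing $2y'=(y'-y)+(y'+y)$, we find

$$\mathcal L\le C(p^2\nu+p\nu^{3/2})\le CpY^3.\tag{6.1}$$

So (3.8) holds whenever $p\le CR$. Note also that $\Gamma+|\xi|/2\le R$, and that (3.3) gives

$$z'\le cz-qz^3+1-c+q+(\Gamma+\xi/2)/\bar x.\tag{6.2}$$

*Case 1: $z\ge1$.* Since $1-c+q\ge0$, inequality (6.2) gives

$$z'-z\le-(z-1)\big(1-c+q(z^2+z+1)\big)+R/\bar x\le R/\bar x.$$

Hence $p\le R$.

*Case 2: $z\le-1$.* On $[-\sqrt2,-1]$ we have $z+\frac13(1-z^3)\le\frac13(1-\sqrt2)$. Using $q\le(1+c)/3$ and $c\ge\frac9{10}$ in (6.2),

$$0<z+z'\le(1+c)\frac{1-\sqrt2}3+1-c+\frac R{\bar x}\le-\frac18+\frac R{\bar x}.$$

Hence $p\le3\bar x\le24R$.

*Case 3: $|z|<1$.* Now $y<0$, so $y'\le y'-y$ and

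$$\mathcal L\le27p^2\nu.\tag{6.3}$$

Put $\omega=z+z'-2$ and $\chi=(1-z)^2(2+z)$. Inequality (6.2) is equivalent to

$$\omega\le-\theta(1-z)-q\chi+(\Gamma+\xi/2)/\bar x.\tag{6.4}$$

We also have the identity $y+y'=2(1-z)^2+\omega(2+z'-z)$. Here $0<2+z'-z\le5$ and $(2+z)(2+z'-z)\ge(2+z)(3-z)\ge4$. Therefore, for any $t\ge0$,

$$\omega\le-\chi/2+t/\bar x\quad\Longrightarrow\quad\nu\le5t.\tag{6.5}$$

Suppose first that $\theta\le10^{-6}$, so that $q\ge\frac12$. Substituting $\xi=\theta p-\zeta$ in (6.4) gives

$$(1-\theta/2)\,\omega\le-q\chi+(\Gamma-\zeta/2)/\bar x.$$

By (6.5), $\nu\le10(\Gamma+|\zeta|)$. Then (6.3) yields

$$\mathcal L\le270p^2R^2+\tfrac18p^4+2\cdot270^2\zeta^2.$$

This implies (3.8), because $2\cdot270^2\le2/(\theta+\delta)$ and $p^2R^2\le RY^3+R^4$.

Suppose instead that $\theta>10^{-6}$. We have $1-z\ge\chi/3$ and $q+\theta/3=(1+c)/3\ge\frac12$. So (6.4) and (6.5) give $\nu\le5R$. If $R\ge10^{-10}p$, then (6.1) applies. Otherwise $\zeta=\theta p-\xi\ge\theta p/2$. Using $p\le3$ and $\theta+\delta\le2\theta$, we conclude that

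$$\mathcal L\le135p^2R\le405\cdot10^{-10}p^2\le\frac{\theta p^2}4\le\frac{2\zeta^2}{\theta+\delta}.\qquad\square$$

## REFERENCES

[1] K. Ahn, J. Zhang, and S. Sra. Understanding the unstable convergence of gradient descent. arXiv:2204.01050, 2022.

[2] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137:91–129, 2013.

[3] A. L. Bertozzi and A. Flenner. Diffuse interface models on graphs for classification of high dimensional data. *Multiscale Modeling & Simulation*, 10(3):1090–1118, 2012.

[4] J. Budd, Y. van Gennip, and J. Latz. Classification and image processing with a semi-discrete scheme for fidelity forced Allen–Cahn on graphs. arXiv:2010.14556, 2020.

[5] P. Cheridito, A. Jentzen, and F. Rossmannek. Gradient descent provably escapes saddle points in the training of shallow ReLU networks. arXiv:2208.02083, 2022.

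[6] M. G. Crandall and P. H. Rabinowitz. Bifurcation from simple eigenvalues. *Journal of Functional Analysis*, 8:321–340, 1971.

[7] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.

[8] D. Li. Effective maximum principles for spectral methods. *Annals of Applied Mathematics*, 37:131–290, 2021.

[9] P. Li and D. Wang. Pointwise monotonicity of the Allen–Cahn flow and dynamical limitations of energy-stable schemes. arXiv:2609.19023, 2026.

[10] X. Luo and A. L. Bertozzi. Convergence analysis of the graph Allen-Cahn scheme. Preprint, DTIC report AD1014925.

[11] X. Luo and A. L. Bertozzi. Convergence of the graph Allen–Cahn scheme. *Journal of Statistical Physics*, 167:934–958, 2017.

[12] C. M. Marcus and R. M. Westervelt. Dynamics of iterated-map neural networks. *Physical Review A*, 40:501–504, 1989.

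[13] T. Tang and J. Yang. Implicit-explicit scheme for the Allen-Cahn equation preserves the maximum principle. *Journal of Computational Mathematics*, 34(5):451–461, 2016.
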